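# Resilient Control Without Encoder Updates: One Static Quantizer for Switched Systems With Controllable Modes Under DoS Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much resilience to denial-of-service (DoS) attack is lost when the encoder of a switched linear system has neither memory nor acknowledgment (ACK) signals. The answer depends on the shape of the quantization cells. A box quantizer in $\mathbb R^n$ with a precomputed schedule is worth at most $n+1$ symbols against the most unstable eigenvalue, whatever its number of levels, once the attack may be sufficiently bursty. This bound is sharp in every dimension. In contrast, for each alphabet size $M$, one explicit function of $\|x\|$ attains the data-rate limit of ACK-based encoders with unlimited memory, apart from the case of equality. This function does not depend on time, on the plant, on the attack parameters or on the initial bound. The second result assumes controllable modes, switching at sampling instants, a known bound on the initial state, and a controller that learns the past modes at each successful transmission. It gives worst-case exponential convergence, with possibly large overshoot. Two examples illustrate the conditions.

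## I. Introduction

A switched system combines finitely many subsystems with a signal that selects the active one. When its feedback loop runs over a digital network, the state must be quantized. The standard solution is a dynamic quantizer, whose range and center are updated in parallel by the encoder and the decoder [2]. Such quantizers reach the minimum data rate for linear plants [3] and remain the basis of recent designs [4]. They were extended to switched plants in [5], [6]. Berger and Jungers [7] identified the worst-case topological entropy as the rate needed to observe a switched linear system.

DoS attack [8] makes the parallel update difficult, because the encoder does not know which packets have arrived. The designs in [9], [10] rely on ACK signals. In [11], the encoder instead detects losses from the control input. Zhao, Zuo, Wang, Zhang and Shi [1] considered switched plants, where an attack also hides switches from the decoder. Their four strategies give up resilience in exchange for simpler encoders and controllers. The simplest encoder is time-triggered: its range is computed in advance. For that encoder, the usual average constraints on the attack are replaced by a more restrictive intermittent model.

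Two questions follow. Is the weakness of the time-triggered quantizer inherent? And how much resilience is left if the encoder has no update law at all, so that there is nothing to synchronize?

Static quantizers have been studied in other settings. Delchamps [12] showed that a controller with memory can extract fine information from a fixed uniform quantizer. The logarithmic and homogeneous quantizers of [13], [14] have infinitely many values. Memoryless encoders for estimation appear in [15]. The closest work is that of Sahai and Mitter [16]. They label the bins of a lattice periodically or with time-varying random labels, use the plant to signal to the encoder, and obtain stability in a probabilistic sense. Reducing a dithered measurement modulo the alphabet size is the idea behind Boufounos's universal scalar quantization [17]. We borrow both ideas. Here, however, the encoder has no clock and no randomness, and convergence must hold for every admissible attack and switching signal.

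The contributions are as follows, where $\delta$ is the average fraction of packets that may be lost and $\tau_s$ is the sampling period.

1) If a subsystem has an eigenvalue with real part $a$ and $a\tau_s>(1-\delta)\ln(n+1)$, then every time-triggered box quantizer fails against sufficiently bursty attacks. For a class of plants in each dimension, two levels per coordinate reach this bound (Theorem 1).

2) Suppose that the modes are controllable, switch at sampling instants, and are reported at successful transmissions. Then a single static quantizer with $M$ symbols yields exponential convergence from any known ball whenever $(1-\delta)\ln M$ exceeds the worst-case entropy (Theorem 2). Under the reverse strict inequality, no encoder withstands all such attacks, even with ACK (Proposition 1).

3) A variant with one tuning gain also tolerates bounded disturbances and sensor noise (Corollary 1).

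**Table I. Notations**

| Symbol | Definition |
|---|---|
| $t_k=k\tau_s$ | sampling instants |
| $M\ge2$ | number of symbols |
| $N$ | number of levels per coordinate of a box quantizer |
| $\Vert\cdot\Vert$, $\mathbb B(c,r)$ | Euclidean norm, closed ball |
| $s_i(F)$ | singular values of $F$ |
| $r$-separated | distinct points are at distance at least $r$ |
| $C,C_1,\dots$ | positive constants, which may change between statements |

## II. Problem Formulation

Consider the switched system
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(t)\in\mathbb R^n,\tag{1}$$
where $\sigma$ is right-continuous with values in $\{1,\dots,m\}$. Write $F_p=e^{A_p\tau_s}$.

**Assumption 1 (Plant).** Each pair $(A_p,B_p)$ is controllable. Switches occur at sampling instants, and consecutive switches are at least $\tau_d\ge\tau_s$ apart.

The value $\tau_d=\tau_s$ is allowed, so slow switching is not required. The ACK-free strategies of [1] also place switches at sampling instants, but assume only stabilizable modes.

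### A. Quantizers

At each $t_k$ the encoder sends one symbol. We study two kinds of memoryless encoders.

*Time-triggered box quantizer.* For each $k$ and each coordinate, at most $N+1$ thresholds are fixed in advance. The symbol depends only on $k$ and on how the coordinates of $x(t_k)$ compare with their thresholds. This class contains the quantizer of [1, Theorem 4]. It also allows nonuniform cells, scheduled centers and overflow symbols.

*Static quantizer.* Given $\varphi:\mathbb R\to\mathbb R$, the symbol is $Q_\varphi(x(t_k))$, where
$$Q_\varphi(x)=\big\lfloor\varphi(\ln\|x\|)\big\rfloor \bmod M,\qquad Q_\varphi(0)=0.\tag{2}$$
The main result uses the fixed function
$$\varphi^*(s)=\begin{cases}-s^2/2,& s<0,\\ e^{i^2+i}\,s,& i^2\le s<(i+1)^2,\quad i=0,1,2,\dots\end{cases}\tag{3}$$

### B. DoS Attack via a Network

Attacks are disjoint sets of the form $\{t'\}\cup[t',t'+\tau)$ with $\tau\ge0$. An attack with $\tau=0$ is called a pulse. A packet sent during an attack is lost.

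**Assumption 2 (DoS frequency and duration [8]).** In every interval $[s,t)$, at most $n_0+(t-s)/\tau_D$ attacks start, and the total time under attack is at most $\kappa+(t-s)/T$. Here $T$ and $\tau_D$ are finite and positive, and
$$\delta:=\frac1T+\frac{\tau_s}{\tau_D}<1 .$$

The constants $n_0,\kappa\ge0$ measure how bursty the attack may be.

**Lemma 1 (Packet losses).**

(a) Among any $\ell$ consecutive packets, at most $\delta\ell+\bar\kappa$ are lost, where $\bar\kappa=\kappa/\tau_s+n_0+1$.

(b) Let $1/T<\delta'<\delta$ and $R\ge0$, and divide the packets into consecutive windows of length $P$. For every large $P$ there are $n_0,\kappa$ that allow the attacker to destroy, in each window, the first $\lceil\delta'P\rceil$ packets and any chosen set of at most $R$ others.

*Proof.* (a) This is the count used in [9]. At most $n_0+\ell\tau_s/\tau_D+1$ attacks meet $[t_k,t_{k+\ell})$. An attack that occupies a time $\tau$ of this interval destroys at most $\tau/\tau_s+1$ of its packets. Summing gives the bound.

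(b) Begin each window with an attack of length $P\tau_s/T$, which destroys $\lceil P/T\rceil$ packets, and use pulses for the rest. There are at most $(\delta'-1/T)P+R+2$ attacks per window. This is at most $P\tau_s/\tau_D$ for large $P$. An interval $[s,t)$ meets at most $(t-s)/(P\tau_s)+2$ windows. Hence Assumption 2 holds with $n_0=2P\tau_s/\tau_D$ and $\kappa=2P\tau_s/T$. ∎

### C. Controller

The controller is deterministic, has memory, and is located at the actuator. At $t_k$ it chooses the input on $[t_k,t_{k+1})$. As with the active controller of [1], this input need not be constant.

**Assumption 3 (Information).** The controller knows the subsystems, the constants in Assumptions 1 and 2, and a bound $\|x(0)\|\le E_0$ with $E_0>0$. At each successful transmission instant $t_k$, it knows $\sigma(t_0),\dots,\sigma(t_k)$.

As in [1], the mode information is not counted in $M$. If at most one switch occurs between successful transmissions, it reduces to the current mode and the latest switching instant, which are the data sent in [1]. No mode information is needed during an attack.

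### D. Main Objective

**Definition 1.** The loop *converges at rate* $\lambda\in(0,1)$ if there is $C$ such that $\|x(t)\|\le C\lambda^k$ for all $k$ and $t\in[t_k,t_{k+1})$, all $\|x(0)\|\le E_0$, and all admissible switching signals and attacks.

Let $\mathcal D(F)=\prod_i\max\{1,s_i(F)\}$. This is the largest norm of an exterior power of $F$, so it is submultiplicative. Let $\Pi_\ell$ be the set of products $F_{\sigma(t_{\ell-1})}\cdots F_{\sigma(t_0)}$ over admissible $\sigma$. Shifts of admissible signals are admissible. Hence
$$h(\lambda)=\lim_{\ell\to\infty}\frac1\ell\max_{F\in\Pi_\ell}\ln\mathcal D(\lambda^{-\ell}F)\tag{4}$$
exists and equals the infimum over $\ell$. It is nonnegative and satisfies $|h(\lambda)-h(\mu)|\le n|\ln(\lambda/\mu)|$.

The number $h(1)$ is the worst-case entropy of [7], taken per sample and under the dwell-time constraint. For $m=1$, it is $\tau_s$ times the sum of the positive real parts of the eigenvalues. The standard volume argument [3], [7] gives the benchmark for all encoders.

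**Proposition 1 (Limit with ACK).** Suppose that $(1-\delta)\ln M<h(\lambda)$. Then there are $n_0,\kappa$ for which no encoder with $M$ symbols and no controller give convergence at rate $\lambda$. This holds even with ACK signals, unlimited memory and advance knowledge of $\sigma$.

*Proof.* Choose $\delta'\in(1/T,\delta)$ with $(1-\delta')\ln M<h(\lambda)$, and use the attack of Lemma 1(b) with $R=0$. Let $\ell$ be a multiple of $P$. Fix a switching signal whose product $F\in\Pi_\ell$ attains the maximum in (4), and put $G=\lambda^{-\ell}F$. At most $M^{(1-\delta')\ell}$ different inputs occur on $[0,t_\ell)$.

Suppose that the loop converges at rate $\lambda$. Two initial states that receive the same input satisfy $\|G(x-x')\|\le2C$ and $\|x-x'\|\le2E_0$. The initial states sharing an input therefore lie in a box, aligned with the right singular vectors of $G$, of volume at most
$$C_1/\mathcal D(G)\le C_1e^{-\ell h(\lambda)}.$$
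For large $\ell$, these boxes cannot cover $\mathbb B(0,E_0)$. ∎

Our objective is to compare the two kinds of memoryless encoders with this limit.

## III. Time-Triggered Quantized Control Strategy

A fine grid is useful only when its spacing is comparable with the controller's uncertainty. We show that the attacker can keep these two scales apart at almost no cost.

**Lemma 2 (Unmatched scales).** Fix a time-triggered box quantizer, an instant $t_k$ and a unit vector $v$. Call $|\theta-\theta'|/|v_i|$ a *spacing* if $v_i\ne0$ and $\theta\ne\theta'$ are thresholds of coordinate $i$ at $t_k$. Let $b>n+1$ and $\varepsilon\in(0,1)$ satisfy $(1-n\varepsilon)/(n+1)>1/b$. Call a length $L$ *matched* if some spacing lies in $(\varepsilon L,L]$.

If $L$ is not matched, then every segment of length $L$ parallel to $v$ contains a closed segment of length $L/b$ on which the symbol is constant.

*Proof.* Coordinates with $v_i=0$ are constant on the segment. For any other coordinate, the distance between two threshold crossings is a spacing not exceeding $L$, and hence is at most $\varepsilon L$. So all crossings lie in at most $n$ subsegments of length at most $\varepsilon L$. Removing these leaves at most $n+1$ pieces, one of which is longer than $L/b$. ∎

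**Theorem 1 (Limit of time-triggered quantizers).** Let $a$ be the largest real part of an eigenvalue of $A_1,\dots,A_m$.

(a) Suppose that
$$a\tau_s>(1-\delta)\ln(n+1).\tag{5}$$
For every $N$ there are $n_0,\kappa$ with the following property. For each time-triggered box quantizer with $N$ levels, there are an admissible attack and a constant switching signal under which every controller has an unbounded trajectory with $\|x(0)\|\le E_0$.

(b) Suppose that $m=1$ and Assumptions 1–3 hold. Let $a>0$ be a simple eigenvalue whose eigenvector has no zero entry, and let all other eigenvalues have negative real parts. If $a\tau_s<(1-\delta)\ln(n+1)$, then for all $n_0,\kappa$, sending the signs of the $n$ coordinates gives convergence at some rate $\lambda<1$.

*Proof.* (a) Keep the system in a mode $p$ that attains $a$, and write $F=F_p$. There is a real invariant subspace $V$ of dimension one or two, and a constant $c>0$, such that $\|F^iv\|\ge ce^{a\tau_si}\|v\|$ for all $v\in V$ and $i\ge0$. Fix a unit vector $v\in V$ and put $v^k=F^kv/\|F^kv\|$. Spacings at $t_k$ are taken in the direction $v^k$. There are at most $nN^2$ of them.

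By (5), we can choose $\delta'\in(1/T,\delta)$, $b>n+1$ and $\eta>0$ with
$$a\tau_s\ge(1-\delta')\ln b+2\eta .$$
Take $\varepsilon$ as in Lemma 2 and put $R=nN^2\ln(1/\varepsilon)/(\eta\delta')$. Take $P$ so large that Lemma 1(b) applies and $ce^{\eta P}\ge8$. This fixes $n_0$ and $\kappa$. Let $P_0=\lceil\delta'P\rceil$.

*Construction of the attack.* We assign a length $L$ to each window, beginning with $L=E_0$. For the window that starts at $t_k$, and for $s\in[0,\eta]$, define
$$L_i(s)=L\,\|F^iv^k\|\,e^{-si}\,b^{-\max\{i-P_0,\,0\}},\qquad 0\le i\le P .$$
The function $\ln L_i(s)$ has slope $-i$ in $s$. Hence, for $P_0\le i<P$, the set of $s$ for which $L_i(s)$ is matched at $t_{k+i}$ has measure at most $nN^2\ln(1/\varepsilon)/i$. The sum of these measures is at most $\eta R$. So there is an $s$ for which at most $R$ of these indices are matched.

Fix such an $s$. The attacker destroys the first $P_0$ packets of the window and the matched ones. The next window is assigned the length $L_P(s)/4$. Since $L_P(s)\ge ce^{\eta P}L\ge8L$, the assigned length at least doubles.

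*Construction of the trajectory.* Fix any controller. Starting from $\{\xi v:0\le\xi\le E_0\}$, we construct nested closed segments of initial states. The members of the segment kept at $t_{k+i}$ have produced the same received data, and hence the same input, before $t_{k+i}$. Their states at $t_{k+i}$ form a segment of length $L_i(s)$ parallel to $v^{k+i}$.

If the packet at $t_{k+i}$ arrives, then $i\ge P_0$ and $L_i(s)$ is not matched. By Lemma 2, we can keep a fraction $1/b$ of the segment on which the symbol is constant. If the packet is lost, we can keep the whole segment. In either case, the image at $t_{k+i+1}$ has length at least $L_{i+1}(s)$, and we shorten it to that length.

At the end of the window, one of the two end quarters of the segment has distance at least $L_P(s)/4$ from the origin. We keep that quarter. The nested segments have a common point, and its trajectory is unbounded.

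(b) Let $v$ be the unit eigenvector. Write
$$x(t_k)=\xi_kv+z_k+y_k,$$
where $\xi_kv+z_k$ is the free motion, $z_k$ is its stable component, and $y_k$ is the forced motion. Then $\|z_k\|\le C_1\varrho^k$ for some $\varrho\in(0,1)$. By controllability, for $k\ge1$ the controller can give $y_k$ any value using the input on $[t_{k-1},t_k)$.

If the controller knows that $\xi_k\in[\alpha,\alpha+L_k]$, it sets the $i$th coordinate of $y_k$ to $-v_i\big(\alpha+iL_k/(n+1)\big)$. The $i$th sign then compares $\xi_k$ with $\alpha+iL_k/(n+1)$, up to an error $C_2\varrho^k$. A received packet thus confines $\xi_k$ to an interval of length $L_k/(n+1)+2C_2\varrho^k$.

Choose $b\in(1,n+1)$ with $\gamma:=e^{a\tau_s}b^{-(1-\delta)}<1$. For a suitable $C_3$, the new length is at most $L_k/b$ whenever $L_k\ge C_3\varrho^k$. Starting with a large $L_1$, we may therefore take
$$L_{k+1}=\max\{e^{a\tau_s}b^{-\chi_k}L_k,\;C_3\varrho^{k+1}\},$$
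where $\chi_k=1$ if packet $k$ arrives and $\chi_k=0$ otherwise. Lemma 1(a) gives $L_k\le C\max\{\gamma,\varrho\}^k$.

Finally, $\|x(t_k)\|\le L_k+C_1\varrho^k$. The minimum-energy input on $[t_k,t_{k+1})$ is linear in $y_{k+1}-F_1y_k=x(t_{k+1})-F_1x(t_k)$. Hence the state decays at the same rate between samples. ∎

**Remark 1.** Theorem 1 explains the change of attack model in [1]. Under (5), no schedule with a fixed number of levels is resilient for all $n_0,\kappa$. The order of the quantifiers matters: the theorem does not exclude choosing $N$ as a function of $n_0$ and $\kappa$.

## IV. Static Quantized Control Strategy

In (2), the same labels recur at every scale. The controller can therefore choose the resolution itself, by placing the state at a suitable distance from the origin. Assumptions 1–3 hold throughout this section.

### A. Closed-Loop System

Fix an integer $g>\bar\kappa/(1-\delta)$. By Lemma 1(a), at least one of any $g$ consecutive packets arrives. Let $\mathcal F$ be the finite set of products of between $1$ and $g$ matrices $F_p$. Choose $\Gamma\ge1$ with $\|\Phi\|,\|\Phi^{-1}\|\le\Gamma$ for all $\Phi\in\mathcal F$.

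Let $X_0,X_1,\dots$ be the states at consecutive successful instants. At the $j$th such instant, the current mode $p$ is known. For one sampling period, in local time $t\in[0,\tau_s)$, the controller applies
$$u=B_p^\top e^{-A_p^\top t}\Big(\int_0^{\tau_s}e^{-A_ps}B_pB_p^\top e^{-A_p^\top s}\,ds\Big)^{-1}d_j,\qquad d_j\in\mathbb R^n .\tag{6}$$
It then applies $u=0$ until the next packet arrives. Thus $X_{j+1}=\Phi_j(X_j+d_j)$ with $\Phi_j\in\mathcal F$. The matrix $\Phi_j$ is unknown when $d_j$ is chosen, and becomes known with the next packet.

Define the free motion by $Z_0=X_0$ and $Z_{j+1}=\Phi_jZ_j$. For any *probes* $y_j\in\mathbb R^n$, the choices $d_0=y_0$ and $d_j=y_j-\Phi_{j-1}y_{j-1}$ are causal and give
$$X_{j+1}=\Phi_j(Z_j+y_j).\tag{7}$$

The controller keeps a finite list of candidates for $Z_j$. Given a probe $y$ and a radius $r$, a candidate $c$ is *compatible* with a pair $(\Phi,q)$ if
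$$Q_\varphi(\Phi(z+y))=q\quad\text{for some } z\in\mathbb B(c,r).$$

**Definition 2.** Let $W\ge1$. The function $\varphi$ is *$W$-regular at scale $E$ with gain $\omega$* if $\omega\ge W$ and, on the interval $|s-\ln(\omega E)|\le W$, it is $C^1$ with $|\varphi'(s)/\omega-1|\le1/W$.

### B. Design of the Probes

The first lemma divides a long list by almost $M$. The second removes a candidate from a short list. In each case, one probe works for all $\Phi\in\mathcal F$ at once. This is how the hidden switches are handled.

**Lemma 3 (Splitting).** Let $1<\beta<M$ and $0<\alpha\le1$. There is $\Lambda_0\ge1$ such that, for every $\Delta\ge1$, the following holds for all sufficiently large $W$.

Let $\varphi$ be $W$-regular at scale $E$ with gain $\omega$, and let $E/\Delta\le r\le\Delta E$. Let $\mathcal P\subset\mathbb B(0,\Delta E)$ be $\alpha r$-separated, with $|\mathcal P|\ge\Lambda_0$. Then there is a probe $y$ such that each pair $(\Phi,q)$, $\Phi\in\mathcal F$, is compatible with at most $|\mathcal P|/\beta$ candidates. Moreover, $\|y\|\le C\omega E$, with $C$ independent of $W,\omega,E$.

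*Proof.* Put $f_\Phi(x)=\ln\|\Phi x\|$. Its gradient satisfies
$$\nabla f_\Phi(x)=\frac{\Phi^\top\Phi x}{\|\Phi x\|^2},\qquad \|\nabla f_\Phi(x)\|\le\frac{\Gamma^2}{\|x\|}.\tag{8}$$
Let $3\varepsilon=1/\beta-1/M$ and $b=2\Gamma^2/\varepsilon$. Consider $y=b\omega r\theta$, with $\theta$ uniformly distributed on $\{1\le\|\theta\|\le2\}$. We show that some value of $\theta$ works.

*Step 1: linearization.* Let $c\in\mathcal P$ and $z\in\mathbb B(c,r)$, so that $\|z\|\le2\Delta^2r$. Taylor's formula gives
$$f_\Phi(y+z)-f_\Phi(y)=f_\Phi\Big(\theta+\frac{z}{b\omega r}\Big)-f_\Phi(\theta)=\frac{\langle\nabla f_\Phi(\theta),z\rangle}{b\omega r}+O(\omega^{-2}).$$
The implied constants in this step depend only on $\mathcal F,b,\Delta$. Both $f_\Phi(y)$ and $f_\Phi(y+z)$ equal $\ln(\omega E)+O(1)$. For large $W$, they therefore lie in the interval of Definition 2, and the mean value theorem gives
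$$\varphi(f_\Phi(y+z))-\varphi(f_\Phi(y))=\frac{\langle\nabla f_\Phi(\theta),z\rangle}{br}+O(1/W).$$
By (8), replacing $z$ by $c$ on the right changes it by at most $\varepsilon/2$. For large $W$, the total error is at most $\varepsilon$. Put
$$\xi_c=\frac{\langle\nabla f_\Phi(\theta),c\rangle}{Mbr}.$$
For all candidates compatible with a given $(\Phi,q)$, the numbers $\xi_c$ modulo $1$ lie in one arc of length $(1+2\varepsilon)/M\le1/M+\varepsilon$.

*Step 2: counting points in an arc.* By the Weierstrass theorem, there is a nonnegative trigonometric polynomial $\psi(\xi)=\sum_l\psi_le^{2\pi\mathrm il\xi}$ that is at least $1$ on $[0,1/M+\varepsilon]$ and has mean $\psi_0\le1/M+2\varepsilon$. Averaging a translate of $\psi$ over $\mathcal P$ shows that the compatible fraction is at most
$$\frac1M+2\varepsilon+\sum_{l\ne0}|\psi_l|\,|S_{\Phi,l}(\theta)|,\qquad S_{\Phi,l}(\theta)=\frac1{|\mathcal P|}\sum_{c\in\mathcal P}e^{2\pi\mathrm il\xi_c}.\tag{9}$$
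This bound does not depend on $q$.

*Step 3: averaging over $\theta$.* Let $A=1+|\mathcal F|\sum_{l\ne0}|\psi_l|$ and $\eta=\varepsilon^2/(2A^2)$. By (8), $\nabla f_\Phi$ is a composition of two invertible linear maps and the inversion $x\mapsto x/\|x\|^2$. Hence the random vector $\nabla f_\Phi(\theta)$ has a density. By the Riemann–Lebesgue lemma, its characteristic function $\chi_\Phi$ vanishes at infinity. We have
$$\mathbb E|S_{\Phi,l}|^2=\frac1{|\mathcal P|^2}\sum_{c,c'\in\mathcal P}\chi_\Phi\Big(\frac{2\pi l(c-c')}{Mbr}\Big).$$
So there is $R$, depending only on $\mathcal F,M,\beta$, such that for $l\ne0$ every term with $\|c-c'\|>Rr$ has modulus at most $\eta$.

By comparison of volumes, at most $(1+2R/\alpha)^n$ candidates lie within $Rr$ of a given one. Set $\Lambda_0=(1+2R/\alpha)^n/\eta$, which does not depend on $\Delta$. Then $\mathbb E|S_{\Phi,l}|^2\le2\eta$, and
$$\mathbb E\sum_{\Phi\in\mathcal F}\sum_{l\ne0}|\psi_l|\,|S_{\Phi,l}|\le A\sqrt{2\eta}=\varepsilon .$$
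For some $\theta$, the bound (9) is therefore at most $1/\beta$ for every $\Phi$. Finally, $\|y\|\le2b\Delta\,\omega E$. ∎

**Lemma 4 (Separation).** There is $H\ge2$, depending only on $\mathcal F$, such that for every $\Delta\ge1$ the following holds for all sufficiently large $W$.

Let $\varphi$ be $W$-regular at scale $E$ with gain $\omega$, and let $r\ge E/\Delta$. Let $c,c'\in\mathbb B(0,\Delta E)$ satisfy $\|c-c'\|\ge Hr$. Then there is a probe $y$, with $\|y\|\le5\Delta\omega E$, such that no pair $(\Phi,q)$, $\Phi\in\mathcal F$, is compatible with both $c$ and $c'$.

*Proof.* We place the two candidates on one ray from the origin, so that no invertible linear map can change the ratio of their norms. Let $e=c'-c$ and $y=te-c$, with $t\in[\omega,\omega+1]$. Then
$$y+c=te,\qquad y+c'=(t+1)e,\qquad \|y\|\le5\Delta\omega E .$$
Put $\zeta=1/(10|\mathcal F|)$ and $H=4\Gamma^2/\zeta$. Define
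$$p_\Phi(t)=\varphi(\ln t+\ln\|\Phi e\|).$$
Since $E/\Delta\le\|e\|\le2\Delta E$, all arguments of $\varphi$ below lie in the interval of Definition 2 when $W$ is large. For large $W$, we also have $|p_\Phi'(t)-1|\le\zeta$ on $[\omega,\omega+2]$. In particular,
$$|p_\Phi(t+1)-p_\Phi(t)-1|\le\zeta\qquad\text{for }t\in[\omega,\omega+1].$$

By (8), moving $te$ or $(t+1)e$ by at most $r$ changes $f_\Phi$ by at most $2\Gamma^2/(\omega H)$. It therefore changes $\varphi\circ f_\Phi$ by at most $\zeta$.

Suppose that $p_\Phi(t)$ is at distance more than $2\zeta$ from the integers. Then $\lfloor\varphi(f_\Phi(y+z))\rfloor$ equals $\lfloor p_\Phi(t)\rfloor$ for all $z\in\mathbb B(c,r)$, and equals $\lfloor p_\Phi(t)\rfloor+1$ for all $z\in\mathbb B(c',r)$. These values differ modulo $M$.

The interval $p_\Phi([\omega,\omega+1])$ meets the closed $2\zeta$-neighborhoods of at most two integers. So each $\Phi$ excludes a set of $t$ of measure at most $8\zeta/(1-\zeta)<1/|\mathcal F|$. Some $t$ is therefore suitable for all $\Phi$. ∎

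### C. Stability Analysis

**Lemma 5 (Contraction over one epoch).** Suppose that $h(\lambda)<(1-\delta)\ln M$. There are constants $W,K,C$ with the following property.

Assume that the controller knows $\|x\|\le E$ at a successful instant, and that $\varphi$ is $W$-regular at scale $E$ with gain $\omega$. Then it can steer the system to a successful instant $k$ samples later, with $1\le k\le K$, at which it knows $\|x\|\le\lambda^kE$. In between, $\|x(t)\|+\|u(t)\|\le C\omega E$.

*Proof.* We call one application of (7) a step.

*Choice of constants.* By continuity of $h$, choose $\mu\in(0,\lambda)$, $h'>h(\mu)$ and $\beta\in(1,M)$ with $h'<(1-\delta)\ln\beta$. There is $C_1$ such that $\mathcal D(\mu^{-\ell}F)\le C_1e^{h'\ell}$ for all $\ell$ and all $F\in\Pi_\ell$.

By comparison of volumes, there is $c_n$ such that a $\rho$-separated subset of an ellipsoid with semi-axes $\rho s_1,\dots,\rho s_n$ has at most $c_n\prod_i\max\{1,s_i\}$ points. By Lemma 1(a), $J$ steps take at most $(J+\bar\kappa)/(1-\delta)$ samples. Fix $J$ so large that
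$$c_nC_1\exp\Big(\frac{h'(J+\bar\kappa)}{1-\delta}\Big)\le\beta^J .\tag{10}$$
Take $\Lambda_0$ from Lemma 3 with $\alpha=\Gamma^{-2J}$, and put $\Lambda=\lfloor\beta^J\Lambda_0\rfloor$. Take $H$ from Lemma 4. Choose an integer $I\ge1$ with
$$(H+1)\Gamma^{\Lambda+1}(\mu/\lambda)^I\le\lambda^{g\Lambda}.\tag{11}$$
Finally, put
$$K=g(IJ+\Lambda),\qquad \Delta=\max\{\mu^{-K},\,I\Gamma^{IJ+\Lambda}\},$$
and take $W$ large enough for Lemmas 3 and 4 with this $\Delta$.

*Part I: refining the list.* This part consists of $I$ blocks of $J$ steps. If a block starts $k$ samples after the beginning of the epoch, put $\rho=\mu^kE$. We maintain the following property at the start of each block:

> The list is $\rho$-separated, has at most $\Lambda$ points, and contains a point within $\rho$ of the free state.

The initial list $\{0\}$ has this property.

Within a block, put $r=\Gamma^J\rho$. If the list has at least $\Lambda_0$ points, choose $y_j$ by Lemma 3 and delete the candidates that are incompatible with the received pair $(\Phi_j,q)$. Otherwise, take $y_j=0$ and delete nothing. Then multiply the remaining candidates by $\Phi_j$.

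Throughout the block, the list is $\Gamma^{-J}\rho$-separated, and $\Gamma^{-J}\rho=\alpha r$. A candidate that started within $\rho$ of the free state stays within $r$ of it, so by (7) it is never deleted. At most $\Lambda_0$ candidates survive the block: either the list drops below $\Lambda_0$, or its size is divided by at least $\beta$ at each of the $J$ steps.

Let the block take $\ell$ samples and have transition matrix $F\in\Pi_\ell$. The free state now lies in the union of the ellipsoids $F\,\mathbb B(c,\rho)$, where $c$ runs over the initial positions of the survivors. Put $\rho'=\mu^\ell\rho$, and take a maximal $\rho'$-separated subset of this union as the new list.

By maximality, the new list has a point within $\rho'$ of the free state. Each ellipsoid has semi-axes $\rho's_i(\mu^{-\ell}F)$, so by (10) it contains at most $\beta^J$ new points. The new list thus has at most $\Lambda$ points, and the property is restored.

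*Part II: removing distant candidates.* Part I ends after $k_1\ge I$ samples. Put $r=\Gamma^\Lambda\mu^{k_1}E$. As long as two candidates are at least $Hr$ apart, apply Lemma 4 to them, delete the incompatible candidates, and multiply the rest by $\Phi_j$.

Each such step deletes at least one candidate. For the first $\Lambda$ steps, the candidate that started within $\mu^{k_1}E$ of the free state stays within $r$ of it and survives. So the procedure stops after at most $\Lambda-1$ steps. Any remaining candidate $c$ then satisfies $\|Z_j-c\|\le(H+1)r$.

Make one last step with $y_j=-c$. The epoch has now lasted $k\le k_1+g\Lambda\le K$ samples. By (7) and (11),
$$\|X_{j+1}\|\le(H+1)\Gamma^{\Lambda+1}\mu^{k_1}E\le\lambda^{k_1+g\Lambda}E\le\lambda^kE .$$

*Bounds.* All radii $r$ used above lie between $\mu^KE$ and $\Gamma^{J+\Lambda}E$. If the candidates have norm at most $R$ at the start of a block, they have norm at most $\Gamma^J(R+E)$ at the start of the next. All candidates therefore have norm at most $I\Gamma^{IJ+\Lambda}E$. Hence Lemmas 3 and 4 were applicable with the chosen $\Delta$.

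All probes and free states have norm at most $C\omega E$. By (6) and (7), so do $u(t)$ and $x(t)$, with a larger $C$. ∎

**Theorem 2 (Stability with one static quantizer).** Fix $M\ge2$ and the quantizer $Q_{\varphi^*}$ given by (2) and (3). Consider any system (1), of any dimension, under Assumptions 1–3. If $\lambda\in(0,1)$ and
$$\Big(1-\frac1T-\frac{\tau_s}{\tau_D}\Big)\ln M>h(\lambda),\tag{12}$$
then for all $n_0,\kappa,E_0$ there is a controller for which the loop converges at rate $\lambda$. The input converges at the same rate, and it is zero on every sampling interval that begins with a lost packet.

In particular, exponential convergence is achieved whenever $(1-\delta)\ln M>h(1)$.

*Proof.* Choose $\lambda'<\lambda$ that still satisfies (12). Let $W$ be given by Lemma 5 for $\lambda'$. We first check that $\varphi^*$ is $W$-regular at every scale $E\in(0,\Gamma E_0]$.

For small $E$, take $\omega=\ln(1/E)$. The interval in Definition 2 is centered at $\ln\omega-\omega$ and lies in the negative half-line. There $(\varphi^*)'(s)=-s$, so
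$$\Big|\frac{(\varphi^*)'(s)}{\omega}-1\Big|\le\frac{\ln\omega+W}{\omega}.$$
Hence regularity holds for all $E$ below some $E_W\in(0,\Gamma E_0)$.

For $E_W\le E\le\Gamma E_0$, choose one integer $i$ that exceeds $W+|\ln E|$ throughout this range, and take $\omega=e^{i^2+i}$. The interval then lies in $(i^2,i^2+2i)$, where $(\varphi^*)'=\omega$.

Now apply $u=0$ until the first successful instant $t_{k_0}$. We have $k_0<g$ and $\|x(t_{k_0})\|\le\Gamma E_0$. From there on, repeat Lemma 5. An epoch that starts at $t_k$ has scale $E=\Gamma E_0(\lambda')^{k-k_0}$. By the choices above, its gain is at most $C(1+k)$. Epochs last at most $K$ samples, so for every $k$ and $t\in[t_k,t_{k+1})$,
$$\|x(t)\|+\|u(t)\|\le C_1(1+k)(\lambda')^k\le C_2\lambda^k .$$
The last assertion follows from the continuity of $h$ at $1$. ∎

**Remark 2.** By Proposition 1, condition (12) cannot be improved, except possibly at equality. For $m=1$, the condition $(1-\delta)\ln M>h(1)$ is the sum of the coordinatewise bit-rate bounds of Feng et al. [9]. Their encoder contains a predictor and a range generator, and it receives ACK signals. Theorem 2 reaches the same total rate with none of these and extends it to switched plants.

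The constant in Theorem 2 need not be linear in $E_0$. Linearity and robustness are obtained by tuning one gain.

**Corollary 1 (Disturbances).** Let Assumptions 1–3 and (12) hold. Suppose that a disturbance is added to the right-hand side of (1) and that noise is added to the state seen by the encoder. Let both have norm at most $\bar d\ge0$, where $\bar d$ is known to the controller.

There is $\omega_0$, independent of $E_0$ and $\bar d$, such that for every $\omega\ge\omega_0$ the quantizer
$$Q(x)=\lfloor\omega\ln\|x\|\rfloor\bmod M$$
admits a controller with $\|x(t)\|\le C\omega(E_0\lambda^k+\bar d)$ on $[t_k,t_{k+1})$. The constant $C$ is independent of $\omega$, $E_0$ and $\bar d$.

*Proof.* The function $\varphi(s)=\omega s$ is $W$-regular at every scale when $\omega\ge W$. Include the disturbance in the free motion. Then $Z_{j+1}=\Phi_jZ_j+O(\bar d)$, and the encoder sees $\Phi_j(Z_j+y_j+O(\bar d))$.

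Make three changes in the proof of Lemma 5:

- Double the radii $r$ and halve $\alpha$.
- Replace each ellipsoid by its $\rho'$-neighborhood, which only increases $c_n$.
- Multiply the left-hand side of (11) by $4$.

Increase $\Delta$ and $W$ accordingly. An epoch has bounded length, and all its radii are at least $\mu^KE$. So there is $c_0>0$, independent of $\omega$ and $E$, such that these margins absorb the accumulated perturbations whenever $\bar d\le c_0E$. The conclusion of Lemma 5 then holds.

Start the first epoch with a valid bound $E=C(E_0+\bar d)$. At the start of every epoch, replace $E$ by $\max\{E,\bar d/c_0\}$. An epoch that starts at $t_k$ then has $E\le C(E_0\lambda^k+\bar d)$, and the claim follows. ∎

**Remark 3.** The encoder is simple at the expense of the controller and of the transient. The lists, the gain and the overshoot given by the proof can be very large. The controller also probes when $x(0)=0$. Thus the results give uniform exponential convergence from a known ball, and they do not give Lyapunov stability for a fixed $E_0$.

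## V. Examples

### A. Example A

Consider the two-mode helicopter of [1, Example A], with $n=4$, $\tau_s=0.05$, $T=1.5$ and $\tau_D=1.2$. Here $\delta=17/24$. Both modes are controllable, since $|\det[B_p\;\,A_pB_p]|$ is about $20.0$ for $p=1$ and $5.8$ for $p=2$.

Let $S_p=(A_p+A_p^\top)/2$. The standard bound on volume growth shows that $\ln\mathcal D(F_p)$ is at most $\tau_s$ times the sum of the positive eigenvalues of $S_p$. For $n=4$, this sum is at most $\frac12\operatorname{tr}S_p+\|S_p\|_{\rm F}$. Both modes have $\operatorname{tr}S_p=-1.7536$ and $\|S_p\|_{\rm F}<4.02$. Hence
$$h(1)<0.158,\qquad h(0.99)<0.199<0.202<\tfrac7{24}\ln2 .$$
By Theorem 2, the static quantizer with two symbols gives convergence at rate $0.99$ under Assumptions 1–3, for every $\tau_d\ge\tau_s$.

For the same $T$ and $\tau_D$, the design in [1] uses $3^4=81$ symbols, ACK signals and $\tau_d=5.9$. That design also permits switches between samples and does not rely on large probes.

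### B. Example B

Let $\dot x=ax+u$, with $e^{a\tau_s}=3$ and $\delta=0.1$. By Theorem 1, a time-triggered box quantizer with any fixed number of levels fails for some $n_0,\kappa$. Since $0.9\ln4>\ln3$, the static quantizer with four symbols succeeds for all $n_0,\kappa$. By Proposition 1, three symbols do not suffice for all $n_0,\kappa$, even with ACK.

## VI. Conclusion

Memoryless encoders have been studied for switched systems under DoS attack. Time-triggered box quantizers obey a sharp limit that does not improve with the number of levels when the attack may be arbitrarily bursty. This limit does not extend to all memoryless encoders. For controllable modes that switch at sampling instants and are reported at successful transmissions, one static quantizer attains every decay rate strictly inside the ACK-based limit.

It remains open whether the same holds for modes that are only stabilizable, or for switches between sampling instants. The smallest overshoot that a static quantizer can achieve is also unknown.

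## References

[1] R. Zhao, Z. Zuo, Y. Wang, W. Zhang, and Y. Shi, "Resilient control for networked switched systems with/without ACK: An active quantized framework," arXiv:2508.16296, 2025.

[2] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, pp. 1279–1289, 2000.

[3] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, pp. 1056–1068, 2004.

[4] M. Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016, 2026.

[5] D. Liberzon, "Finite data-rate feedback stabilization of switched and hybrid linear systems," *Automatica*, vol. 50, no. 2, pp. 409–420, 2014.

[6] G. O. Berger and R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," arXiv:2009.04715, 2020.

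[7] G. O. Berger and R. M. Jungers, "Worst-case topological entropy and minimal data rate for state observation of switched linear systems," in *Proc. Hybrid Systems: Computation and Control*, 2020.

[8] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, no. 11, pp. 2930–2944, 2015.

[9] S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and C. De Persis, "Networked control under DoS attacks: Tradeoffs between resilience and data rate," *IEEE Trans. Autom. Control*, vol. 66, no. 1, pp. 460–467, 2021.

[10] M. Wakaiki, A. Cetinkaya, and H. Ishii, "Stabilization of networked control systems under DoS attacks and output quantization," *IEEE Trans. Autom. Control*, vol. 65, no. 8, pp. 3560–3575, 2020.

[11] W. Liu, J. Sun, G. Wang, F. Bullo, and J. Chen, "Resilient control under quantization and denial-of-service: Codesigning a deadbeat controller and transmission protocol," *IEEE Trans. Autom. Control*, vol. 67, no. 8, pp. 3879–3891, 2022.

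[12] D. F. Delchamps, "Stabilizing a linear system with quantized state feedback," *IEEE Trans. Autom. Control*, vol. 35, no. 8, pp. 916–924, 1990.

[13] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 46, no. 9, pp. 1384–1400, 2001.

[14] Y. Zhou, A. Polyakov, G. Zheng, and M. Nagahara, "Discrete homogeneity and quantizer design for nonlinear homogeneous control systems," arXiv:2601.05526, 2026.

[15] H. Shimokawa and K. Aihara, "State estimation under information constraints with memory-less encoders," Tech. Rep. METR 2007-56, University of Tokyo, 2007.

[16] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, pp. 3369–3395, 2006.

[17] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, pp. 1861–1872, 2012.
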